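# Universal Simulation of Interactive Differential Privacy for Every Adjacency Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vadhan and Wang showed that, once two adjacent datasets are fixed, every interactive $\varepsilon$-differentially private mechanism is an interactive post-processing of randomized response. Their simulator is told the two datasets. We ask what happens when it is not. How private can one noninteractive release be, if every interactive $\varepsilon$-differentially private mechanism must be exactly simulable from it on every dataset?

We determine the answer up to an absolute constant factor, for every finite adjacency graph and every $\varepsilon$. It is the least $\eta$ with $\eta\ge\varepsilon\sqrt{L(\eta)}$, where $L(\eta)$ is the length of the shortest $\eta$-differentially private list of datasets that contains the true one with probability $1/2$. This much privacy loss is already needed to simulate a single yes/no query. Thus unboundedly many adaptive rounds cost only a constant factor more than one bit. The main tool is a nonlinear simulator whose loss does not grow with the number of rounds. Linear simulators, such as that of Vadhan and Wang, can be quadratically worse.

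## 1 Introduction

### 1.1 Differential Privacy

Differential privacy limits how much the output distribution of an algorithm can change when one person's data changes. An adjacency relation specifies which changes count, so we regard the possible datasets as the vertices of a graph $G=(V,\sim)$. Throughout, $G$ is finite and connected, with $m\ge2$ vertices.

**Definition 1.1 (Differential Privacy [5]).** A randomized algorithm $\mathcal N$ on $V$ is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if $\Pr[\mathcal N(x)\in S]\le e^\varepsilon\Pr[\mathcal N(y)\in S]$ for all $x\sim y$ and all events $S$.

For multisets under addition or removal of a record, $G$ is a piece of a grid. In the local model [16], $V$ is the set of values of one person's record and $G$ is complete.

### 1.2 Interactive Differential Privacy and Randomized Response

An interactive mechanism $\mathcal M$ holds a dataset, keeps a secret state, and answers adaptively chosen queries. It is $\varepsilon$-DP if the map $x\mapsto\mathrm{View}\langle\mathcal A,\mathcal M(x)\rangle$ is $\varepsilon$-DP for every adversary $\mathcal A$. Here the view consists of the adversary's coins and the answers it receives.

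Let $\mathrm{RR}_\varepsilon$ denote randomized response, which keeps its input bit with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise. Vadhan and Wang derived optimal concurrent composition for pure DP from the following theorem. Its noninteractive case is due to Kairouz, Oh, and Viswanath [13].

**Theorem 1.2 ([21]).** *Let $\mathcal M$ be an interactive $\varepsilon$-DP mechanism and let $x_0\sim x_1$. There is an interactive algorithm $T$ such that, for both $b\in\{0,1\}$, every adversary has identically distributed views of $\mathcal M(x_b)$ and of $T(\mathrm{RR}_\varepsilon(b))$.*

Lyu [18] extended this theorem to approximate DP, and Vadhan and Zhang [22] extended it to $f$-DP. Such simulations also underlie concurrent composition with adaptive privacy parameters [10] and with dataset updates [12]. In all of these works the simulator depends on a pair of inputs.

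### 1.3 Simulation on All Datasets at Once

A simulator that depends on $x_0,x_1$ suffices for a privacy proof. It does not give a way to run the mechanism, since the true dataset may be any vertex of $G$. We remove this dependence.

**Definition 1.3 (Universal Mechanism).** A noninteractive mechanism $\mathcal N$ *simulates* $\mathcal M$ if there is one interactive algorithm $T$ such that
$$\mathrm{View}\langle\mathcal A,\mathcal M(x)\rangle\equiv\mathrm{View}\langle\mathcal A,T(\mathcal N(x))\rangle\qquad\text{for all }\mathcal A\text{ and all }x\in V,$$
where $\equiv$ is equality in distribution. It is *$\varepsilon$-universal* if it simulates every interactive $\varepsilon$-DP mechanism on $G$. We write $\mathrm{Univ}(G,\varepsilon)$ for the infimum of the $\eta$ for which an $\eta$-DP, $\varepsilon$-universal mechanism exists.

Theorem 1.2 says that $\mathrm{Univ}(G,\varepsilon)=\varepsilon$ when $G$ is a single edge.

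A curator who stores one output of a universal mechanism can delete the data and still run any interactive $\varepsilon$-DP mechanism chosen later. Any number of mechanisms can be run from the same stored output. Each one, queried alone, behaves exactly as specified. Together they remain $\eta$-DP, even if they are interleaved, are reset, or have their states exposed. In the local model, a universal mechanism replaces each user's whole interaction by one message.

The closest earlier work concerns noninteractive targets. Locally private mechanisms factor through extremal mechanisms, which depend on the target [14, 1]. For a single count, the geometric mechanism is optimal for a wide class of users [6, 8]. However, not every private mechanism can be derived from it [8], and such optimality fails for more general queries [3]. Random queries were used in [5] to separate interactive from noninteractive mechanisms. Simulating one yes/no query is a form of joint measurability, which Bluhm, Jenčová, and Nechita [2] relate to $1$-summing constants of normed spaces. We know of no earlier tight bound for simulating many rounds on more than two datasets.

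### 1.4 Our Contributions

We compare arbitrary interactive mechanisms with a very simple one. The *one-bit mechanism* receives a single query $\sigma:V\to\{\pm1\}$, applies $\mathrm{RR}_\varepsilon$ to $\sigma(x)$, and halts. Let $\mathrm{Bit}(G,\varepsilon)$ be the infimum of the $\eta$ for which some $\eta$-DP noninteractive mechanism simulates it.

**Definition 1.4 (Private List Size).** Let $L(\eta)$ be the least $L$ such that some $\eta$-DP mechanism outputs a set of at most $L$ vertices that, on every input $x$, contains $x$ with probability at least $1/2$. Put
$$\eta^*(G,\varepsilon)=\inf\bigl\{\eta>0:\ \eta\ge\varepsilon\sqrt{L(\eta)}\bigr\}.$$

**Theorem 1.5.** *There is an absolute constant $C$ such that, for every $G$ and every $\varepsilon>0$,*
$$\tfrac1{10}\,\eta^*(G,\varepsilon)\ \le\ \mathrm{Bit}(G,\varepsilon)\ \le\ \mathrm{Univ}(G,\varepsilon)\ \le\ C\,\eta^*(G,\varepsilon).$$

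The simulation is exact, and there is no bound on the number of rounds or on the length of messages. List sizes are often easy to estimate, which gives the following.

**Corollary 1.6.** *With absolute implied constants, $\mathrm{Univ}(G,\varepsilon)$ is:*

1. *$O(\varepsilon\sqrt m)$ for every $G$, and $\Theta(\varepsilon\sqrt m)$ if $\varepsilon\sqrt m\le1/\mathrm{diam}(G)$;*
2. *$\Theta(\varepsilon+\ln(1+\varepsilon\sqrt m))$ for the complete graph;*
3. *$\Theta(\varepsilon+\ln\Delta)$ if $\varepsilon\ge1$ and $G$ has maximum degree $\Delta$;*
4. *$\Theta(\varepsilon^{2/(k+2)})$ for the grid $\{0,\dots,n\}^k$ of multisets over $k$ record types, if $10/n\le\varepsilon^{2/(k+2)}\le1/23$.*

The simulator in [21] is *linear*. The probability with which it produces a transcript is a fixed linear combination of the probabilities with which $\mathcal M$ produces that transcript on the various datasets. No such simulator can prove Theorem 1.5.

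**Proposition 1.7.** *On the complete graph, an $\eta$-DP, $\varepsilon$-universal mechanism with finite range and a linear simulator satisfies $e^{\varepsilon+\eta}\ge1+m(e^\varepsilon-1)$.*

As $\varepsilon\to0$, linear simulators therefore lose a factor of at least $m-1$, while the optimal loss is $\Theta(\sqrt m)$.

The lower bound in Theorem 1.5 is a second-moment argument in the spirit of [5] (Section 3). The upper bound has two main parts.

The first part removes interaction (Section 4). The dual form of Khintchine's inequality represents a short vector $p$ as $\mathbb E[z\,u(z)]$, where $z$ is a vector of random signs and $u$ is a bounded function. This handles one yes/no query. Over many rounds, $p$ follows a martingale whose steps the adversary chooses, and $u$ must follow it as a martingale that stays bounded on every path. We give an invariant, in the style of Burkholder's method [4], that can be maintained forever.

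The second part reduces an arbitrary graph to that Euclidean setting (Sections 5 and 6). We refine a private list until every Lipschitz function is concentrated on it. We then encode the remaining fluctuation at many scales, in such a way that the finest scale dominates the cost.

Our simulators are not computationally efficient, and we have not optimized $C$. We leave open the corresponding characterization for approximate DP.

## 2 Definitions and Basic Properties

All implied constants are absolute. We write $d$ for graph distance, $B(x,r)$ for a closed ball, and $\mathrm{Lip}(f)=\max_{x\sim y}|f(x)-f(y)|$. Functions are multiplied pointwise, $\|\cdot\|$ is the Euclidean norm, and $\bar\eta=\min(1,\eta)$.

**Definition 2.1.** A function $f:V\to[0,\infty)$ is *$\eta$-smooth* if $f(x)\le e^\eta f(y)$ whenever $x\sim y$.

Sums preserve $\eta$-smoothness, and smoothness parameters add under products and quotients. A smooth function is either positive or identically zero.

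We describe a noninteractive mechanism with finite range by the functions $w_o(x)=\Pr[\mathcal N(x)=o]$, omitting those that vanish. It is $\eta$-DP exactly when every $w_o$ is $\eta$-smooth. We use two standard examples.

- The *exponential mechanism* [19] with rate $\beta$ outputs $v\in V$ with probability proportional to $e^{-\beta d(x,v)}$. It is $2\beta$-DP, and its normalizing sum is at least $1$.
- *$K$-ary randomized response* with parameter $\eta$ is $\eta$-DP, and reports the true one of $K$ values with probability $e^\eta/(e^\eta+K-1)$.

As in [21], messages are binary strings. A *transcript* is a finite sequence $\tau=(q_1,a_1,\dots,q_t,a_t)$ of queries and answers. We treat halting as a special answer that is repeated forever.

**Definition 2.2.** A *flow* is a real- or vector-valued function $P$ on transcripts such that $\sum_aP(\tau,q,a)=P(\tau)$ for all $\tau,q$, with absolute convergence. A *behavior* is a nonnegative flow with $P(\emptyset)=1$.

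The behavior of an interactive algorithm assigns to $\tau$ the probability of answering $a_1,\dots,a_t$ to the queries $q_1,\dots,q_t$. It determines the distribution of every adversary's view. Conversely, any behavior $P$ is implemented by answering $a$ with probability $P(\tau,q,a)/P(\tau)$.

Let $P_x$ be the behavior of $\mathcal M(x)$. If $\mathcal M$ is $\varepsilon$-DP, then $x\mapsto P_x(\tau)$ is $\varepsilon$-smooth for every $\tau$, as one sees from the adversary that asks $q_1,\dots,q_t$ and stops. To simulate $\mathcal M$ from $(w_o)$, we must find behaviors $T_o$ with
$$P_x=\sum_ow_o(x)\,T_o\qquad\text{for all }x.$$

The list size $L$ is nonincreasing and lies between $1$ and $m$. We need two more facts about it. The first is the usual packing argument [11].

**Lemma 2.3.** *For all $x\in V$, $\eta>0$ and integers $K\ge1$:*

*(a) $\sum_ye^{-\eta d(x,y)}\le2L(\eta)$.*

*(b) $L(2\eta+\ln 2K)\le\lceil2L(\eta)/K\rceil$.*

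*Proof.* (a) On input $x$, an optimal list contains $y$ with probability at least $e^{-\eta d(x,y)}/2$. Sum over $y$.

(b) Let $U$ be the union of two independent optimal lists. It contains $x$ with probability at least $3/4$. Split $V$ into $K$ classes, each with at most $\lceil2L(\eta)/K\rceil$ points of $U$. Report the class of $x$ by $K$-ary randomized response with parameter $\ln2K$, which is correct with probability at least $2/3$. Output the part of $U$ in the reported class. ∎

The next lemma passes between lists and smooth weight functions.

**Lemma 2.4.** *Let $(w_o)$ be an $\eta$-DP mechanism with finite range. Let $\gamma=\min_\pi\sum_o\|\pi w_o\|$, where $\pi$ ranges over probability vectors on $V$.*

*(a) There are positive $3\eta$-smooth functions $b_o$ with $\|b_o\|=1/\gamma$ and $\sum_ow_ob_o=1$.*

*(b) $L(4\eta)\le4/\gamma^2$.*

*(c) If $(w_o)$ is a list mechanism attaining $L(\eta)$, then $\gamma\ge1/(2\sqrt{L(\eta)})$.*

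*Proof.* (a) The function $\Psi(\pi)=\sum_o\|\pi w_o\|$ is homogeneous of degree one, and is positive and differentiable away from $0$. Its partial derivatives are $\partial_x\Psi=\pi(x)Z(x)$, where $Z=\sum_ow_o^2/\|\pi w_o\|$.

At a minimizer, Euler's identity gives $\sum_x\pi(x)\partial_x\Psi=\gamma$. Moving toward the point mass at $x$ shows that $\partial_x\Psi\ge\gamma$. Hence $\pi>0$ and $\pi Z=\gamma$ everywhere. Since $Z$ is $2\eta$-smooth, so is $\pi$. Take $b_o=\pi w_o/(\gamma\|\pi w_o\|)$.

(b) The functions $w_ob_o$ form a $4\eta$-DP mechanism. On output $o$, release $\{y:b_o(y)\ge1/2\}$, which has at most $4/\gamma^2$ elements. This list misses $x$ with probability $\sum_{o:\,b_o(x)<1/2}w_o(x)b_o(x)\le1/2$.

(c) For every $\pi$, Cauchy–Schwarz gives $\frac12\le\sum_o\sum_{x\in o}\pi(x)w_o(x)\le\sqrt{L(\eta)}\sum_o\|\pi w_o\|$. ∎

## 3 Lower Bound for a Single Query

**Proposition 3.1.** $\eta^*(G,\varepsilon)\le10\,\mathrm{Bit}(G,\varepsilon)$.

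*Proof.* Suppose an $\eta$-DP mechanism simulates the one-bit mechanism. Post-processing preserves privacy, so $\eta\ge\varepsilon$. Run the simulator once on each of the $2^m$ queries and record the table $o=(o_\sigma)_\sigma$ of answers. This is an $\eta$-DP mechanism $(w_o)$ with finite range, and
$$\sum_ow_o(x)\,o_\sigma=t\,\sigma(x),\qquad t=\tanh(\varepsilon/2).$$

Fix a probability vector $\pi$, and let $\sigma$ be uniformly random. Since $|o_\sigma|=1$ and $\mathbb E|\langle\sigma,v\rangle|\le\|v\|$ for every $v$,
$$t=\sum_o\mathbb E\Bigl[o_\sigma\sum_x\sigma(x)\pi(x)w_o(x)\Bigr]\le\sum_o\|\pi w_o\|.$$
Next choose a neighbor $x'$ of each $x$. Since $\mathbb E[\sigma(x)\sigma(x')]=0$,
$$t=\sum_o\mathbb E\Bigl[o_\sigma\sum_x\sigma(x)\pi(x)\bigl(w_o(x)-w_o(x')\bigr)\Bigr]\le(e^\eta-1)\sum_o\|\pi w_o\|.$$

We have $t\ge0.4\min(1,\varepsilon)$ and $\min(1,e^\eta-1)\le2\bar\eta$. So the quantity $\gamma$ of Lemma 2.4 satisfies
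$$\gamma\ge\frac{\min(1,\varepsilon)}{5\bar\eta}\ge\frac{\varepsilon}{5\eta},$$
where the last step uses $\eta\ge\varepsilon$. Lemma 2.4(b) now gives $\varepsilon\sqrt{L(10\eta)}\le\varepsilon\sqrt{L(4\eta)}\le10\eta$. ∎

## 4 Simulation of Unboundedly Many Rounds

In this section $I$ is a finite set, expectations are over uniform $z\in\{\pm1\}^I$, and $\rho=10^{-3}$. The following theorem is the only place where the upper bound deals with interaction.

**Theorem 4.1.** *Let $Q$ be a behavior. Let $D$ be an $\mathbb R^I$-valued flow with $D(\emptyset)=0$ and $\|D(\tau)\|\le\rho\,Q(\tau)$ for all $\tau$. Then there are behaviors $T_z$, for $z\in\{\pm1\}^I$, with*
$$\mathbb E[T_z]=Q\qquad\text{and}\qquad\mathbb E[z\,T_z]=D.$$

We start from the classical dual form of Khintchine's inequality (see, e.g., [9]), with a small set removed.

**Lemma 4.2.** *Let $A\subseteq\{\pm1\}^I$ satisfy $\Pr[z\notin A]\le1/25$, and let $v\in\mathbb R^I$. There is a function $g$ that vanishes outside $A$, with $\mathbb E[g]=0$, $\mathbb E[zg]=v$ and $|g|\le2\|v\|$.*

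*Proof.* Szarek [20] proved that $\mathbb E|\langle\theta,z\rangle|\ge\|\theta\|/\sqrt2$ for every real vector $\theta$. Let $h(z)=\theta_0+\langle\theta,z\rangle$ and $s^2=\theta_0^2+\|\theta\|^2$. Multiplying $\theta_0$ by an independent sign does not change the law of $|h|$, so $\mathbb E|h|\ge s/\sqrt2$.

By Cauchy–Schwarz, the complement of $A$ contributes at most $s/5$ to this expectation. Hence $\mathbb E[|h|1_A]\ge\|\theta\|/2$. The functional $h1_A\mapsto\langle\theta,v\rangle$ is therefore well defined on a subspace of $L_1(A)$, and has norm at most $2\|v\|$. The Hahn–Banach theorem gives $g$. ∎

The invariant below lets the simulator's state grow with $\|p\|^2$. The convexity of this allowance pays for the second-order error made at each step.

**Definition 4.3.** Let $\|p\|\le\rho$ and $\Phi(p)=\frac12+2500\|p\|^2$. A function $u:\{\pm1\}^I\to\mathbb R$ is a *good lift* of $p$ if $\mathbb E[u]=0$, $\mathbb E[zu]=p$, and there is $\beta>0$ with
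$$|u|\le\beta\qquad\text{and}\qquad\beta+\frac{100\,\mathbb E[u^2]}{\beta}\le\Phi(p).\tag{1}$$

The zero function is a good lift of $0$. Every good lift satisfies $|u|\le1$.

**Lemma 4.4.** *Let $u$ be a good lift of $p$, and let $v$ be a unit vector. There is a function $w$ such that $u+sw$ is a good lift of $p+sv$ for every real $s$ with $\|p+sv\|\le\rho$.*

*Proof.* Take the largest $\beta$ satisfying (1). It is the larger root of $\beta^2-\Phi(p)\beta+100\,\mathbb E[u^2]=0$. So the second inequality in (1) is an equality, $\beta\ge1/4$, and $\mathbb E[u^2]\le\beta^2/100$. By Markov's inequality, Lemma 4.2 applies to $A=\{|u|\le\beta/2\}$. Let $g$ and $g'$ be the functions it gives for $v$ and $p$, so that $|g|\le2$ and $|g'|\le2\rho$.

Define $\kappa$ by the linear equation
$$\kappa\,\Phi(p)+\frac{200}\beta\,\mathbb E\bigl[u(g-\kappa g')\bigr]=5000\langle p,v\rangle.\tag{2}$$
Since $\mathbb E|u|\le\beta/10$, the coefficient of $\kappa$ is at least $\frac12-40\rho=0.46$. The terms without $\kappa$ have total absolute value at most $40+5$. Thus $|\kappa|\le100$.

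Put $r=g-\kappa g'$ and $w=\kappa u+r$. Then $|r|\le2.2$, $\mathbb E[w]=0$ and $\mathbb E[zw]=v$.

Suppose $\|p+sv\|\le\rho$. Then $|s|\le2\rho$, so $t=1+\kappa s\ge0.8$. We have $u+sw=tu+sr$, and we verify (1) with $t\beta$ in place of $\beta$. Note that $t\beta\ge0.2$.

Outside $A$ we have $|tu+sr|=t|u|\le t\beta$. On $A$ we have $|tu+sr|\le t\beta/2+0.0044\le t\beta$. Finally, by (2),
$$\begin{aligned}t\beta+\frac{100\,\mathbb E[(tu+sr)^2]}{t\beta}&=t\,\Phi(p)+\frac{200s}\beta\,\mathbb E[ur]+\frac{100s^2\,\mathbb E[r^2]}{t\beta}\\&\le\Phi(p)+5000s\langle p,v\rangle+2420s^2\\&\le\Phi(p+sv).\qquad∎\end{aligned}$$

*Proof of Theorem 4.1.* Consider the convex cone of pairs $(\lambda,y)\in\mathbb R\times\mathbb R^I$ with $\|y\|\le\rho\lambda$. Say that a function $h$ *represents* $(\lambda,y)$ if $h=\lambda(1+u)$ for a good lift $u$ of $y/\lambda$, or if $\lambda=0$ and $h=0$. In either case $0\le h\le2\lambda$, $\mathbb E[h]=\lambda$ and $\mathbb E[zh]=y$.

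Suppose $h$ represents a sum $(\lambda_1,y_1)+(\lambda_2,y_2)$ of two pairs in the cone. We claim that $h=h_1+h_2$, where $h_i$ represents $(\lambda_i,y_i)$. This is trivial if some $\lambda_i=0$. Otherwise, let $p=(y_1+y_2)/(\lambda_1+\lambda_2)$. We can write $y_i/\lambda_i=p+s_iv$ for a unit vector $v$, with $\lambda_1s_1+\lambda_2s_2=0$. Take $h_i=\lambda_i(1+u+s_iw)$, with $w$ from Lemma 4.4.

We now construct functions $h_\tau$ representing $(Q(\tau),D(\tau))$, by induction on the length of $\tau$. Set $h_\emptyset=1$. Given $h_\tau$ and a query $q$, enumerate the possible answers as $a^{(1)},a^{(2)},\dots$. Use the claim to split off $h_{\tau,q,a^{(1)}}$, then $h_{\tau,q,a^{(2)}}$, and so on. After $n$ splits, the remainder represents the sum of the pairs for the remaining answers. It is thus at most $2\sum_{i>n}Q(\tau,q,a^{(i)})$, which tends to $0$.

Therefore $\sum_ah_{\tau,q,a}=h_\tau$ pointwise, and $T_z(\tau)=h_\tau(z)$ defines the required behaviors. ∎

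Theorem 4.1 reduces our task to a question about functions on $V$.

**Definition 4.5.** A *decomposition of cost $\eta$* consists of:

- an $\eta$-DP mechanism $(w_o)$ with finite range;
- a map $\varphi:V\to\mathbb R^I$ with $\|\varphi(x)\|_1\le1/2$, and with $\|\varphi(x)-\varphi(y)\|_1\le\eta$ for $x\sim y$;
- linear maps $\ell_o:\mathbb R^V\to\mathbb R$ and $a_o:\mathbb R^V\to\mathbb R^I$ with $\ell_o(1)=1$ and $a_o(1)=0$.

These must satisfy, for all $f$ and $x$,
$$f(x)=\sum_ow_o(x)\bigl(\ell_o(f)+\langle\varphi(x),a_o(f)\rangle\bigr).\tag{3}$$

**Corollary 4.6.** *Suppose a decomposition of cost $\eta$ satisfies $\|a_o(f)\|\le\rho\,\ell_o(f)$ for all $o$ and all $\varepsilon$-smooth $f$. Then $\mathrm{Univ}(G,\varepsilon)\le3\eta$.*

*Proof.* Let $\mathcal N(x)$ output $(o,z)$ with probability $w_o(x)\,2^{-|I|}(1+\langle\varphi(x),z\rangle)$. The last factor is at least $1/2$ and changes by at most $\eta$ along an edge. So $\mathcal N$ is $3\eta$-DP.

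Given an interactive $\varepsilon$-DP mechanism, put $f_\tau(x)=P_x(\tau)$. The flows $Q(\tau)=\ell_o(f_\tau)$ and $D(\tau)=a_o(f_\tau)$ satisfy the hypotheses of Theorem 4.1. Let $T_{o,z}$ be the resulting behaviors. The average of $T_{o,z}(\tau)$ over $(o,z)\leftarrow\mathcal N(x)$ is the right side of (3) for $f_\tau$, which equals $P_x(\tau)$. ∎

## 5 Decomposition of Lipschitz Functions

In this section we prove an additive version of the hypothesis of Corollary 4.6. An *average* is a functional of the form $f\mapsto\sum_x\nu(x)f(x)$ for a probability vector $\nu$.

**Theorem 5.1.** *For every $\eta>0$ there is a decomposition of cost $O(\eta)$ in which every $\ell_o$ is an average and*
$$\|a_o(f)\|=O\bigl(\sqrt{L(\eta)}\cdot\mathrm{Lip}(f)/\bar\eta\bigr)\qquad\text{for all }o,f.$$

### 5.1 Making Lipschitz Functions Concentrate

For a positive function $b$ on $V$, define
$$\mathrm{spread}(b)=\max_{\mathrm{Lip}(f)\le1}\ \min_{s\in\mathbb R}\|b\,(f-s)\|.$$
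We will refine the weights of Lemma 2.4 until their spread is small. The argument is a smooth version of the alternative between cutting and trimming in expander decompositions [15]. It also uses the standard passage from expansion to concentration [7].

**Lemma 5.2.** *There is an absolute constant $c_1\in(0,1)$ with the following property. For every positive $b$ and every $\theta>0$, there are positive $O(\theta)$-smooth functions $s_1,s_2,h_1,h_2$ with*
$$s_1+s_2=1,\qquad s_1h_1+s_2h_2=1,\qquad h_1,h_2\le2,$$
*such that, for each $i$, either $\|bh_i\|\le(1-c_1)\|b\|$ or $\mathrm{spread}(bh_i)=O(\|b\|/\theta)$.*

*Proof.* Let $\nu=b^2/\|b\|^2$ and $\delta=1/100$. Expectations in this proof are under $\nu$. We use the fact that an $O(\theta)$-Lipschitz function that is bounded below by a positive absolute constant is $O(\theta)$-smooth.

*Case 1: there are sets $S,S'$, each of mass at least $\delta$, at distance at least $1/\theta$.*

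Let $g_0(x)=\frac14\min(1,\theta\,d(x,S))$ and $g=g_0-\mathbb E[g_0]$. Then $|g|\le1/4$. Also $|g|\ge1/8$ on one of $S,S'$, so $\mathbb E[g^2]\ge\delta/64$. Take
$$s_{1,2}=(1\pm g)/2,\qquad h_{1,2}=1\pm g-g^2.$$
The two identities follow by expanding, and
$$\mathbb E[h_{1,2}^2]=1-\mathbb E[g^2]\mp2\,\mathbb E[g^3]+\mathbb E[g^4]\le1-\tfrac7{16}\,\mathbb E[g^2].$$
So both norms shrink by an absolute factor.

*Case 2: there are no such sets.*

Among $\theta$-Lipschitz functions $g\ge0$ with $\nu(g>0)\le1/2$, choose one that maximizes
$$J(g)=2\,\mathbb E[1-e^{-g/4}]-\nu(g>0).$$
A maximizer exists because the feasible set is compact and $J$ is upper semicontinuous.

The sets $\{g=0\}$ and $\{g\ge1\}$ are at distance at least $1/\theta$, so $\nu(g\ge1)<\delta$. Where $g<1$, we have $2(1-e^{-g/4})\le1/2$. Hence $0=J(0)\le J(g)\le2\delta-\frac12\nu(g>0)$, and so
$$\nu(g>0)\le4\delta.$$

Let $f$ be $\theta$-Lipschitz with $\nu$-median $0$, and put $\mu(t)=\mathbb E[e^{-g/4}1_{\{f-g>t\}}]$. For $t\ge1$, the case assumption gives $\nu(f>t)<\delta$. So $g'=\max(g,f-t)$ is feasible. On $\{f-g>t+8\}$ we have $g'\ge g+8$. Using $J(g')\le J(g)$ for the middle step, we get
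$$2(1-e^{-2})\,\mu(t+8)\le2\,\mathbb E[e^{-g/4}-e^{-g'/4}]\le\nu(g=0,\ f>t)\le\mu(t).$$
Since $2(1-e^{-2})>1.7$ and $\mu\le1$, the function $\mu$ decays exponentially at an absolute rate. Therefore
$$\mathbb E[e^{-g/4}(f-g)_+^2]=\int_0^\infty2t\,\mu(t)\,dt=O(1).$$
Now $f_+^2\le2(f-g)_+^2+2g^2$, and $g^2e^{-g/4}=O(1)$. Applying the same argument to $-f$, we conclude that $\mathbb E[e^{-g/4}f^2]=O(1)$.

Take $s_1=s_2=1/2$, $h_1=1.8\,e^{-g/8}$ and $h_2=2-h_1$. The function $h_1$ is $\theta/8$-smooth, and the last estimate gives $\mathrm{spread}(bh_1)=O(\|b\|/\theta)$. The function $h_2$ is at least $0.2$, and $\mathbb E[h_2^2]\le0.04+16\delta=0.2$. ∎

**Lemma 5.3.** *For every $\eta>0$ there is a finite family of positive $O(\eta)$-smooth functions $w_o,b_o$ with $\sum_ow_o=\sum_ow_ob_o=1$ and*
$$\|b_o\|=O\bigl(\sqrt{L(\eta)}\bigr),\qquad\mathrm{spread}(b_o)=O\bigl(\sqrt{L(\eta)}/\eta\bigr).$$

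*Proof.* Parts (a) and (c) of Lemma 2.4 give a family with all these properties except the bound on the spread. Call all of its pairs active.

At stage $k=1,2,\dots$, apply Lemma 5.2 with $\theta_k=\eta/k^2$ to every active pair $(w,b)$. Replace the pair by $(ws_1,bh_1)$ and $(ws_2,bh_2)$. A new pair becomes final if it satisfies the spread alternative of the lemma, and otherwise stays active. Once $\theta_k\le1/\mathrm{diam}(G)$, every $b$ has spread at most $\|b\|/\theta_k$. At that stage we make all remaining pairs final.

Both sums are preserved, and the smoothness parameters grow by $\sum_kO(\theta_k)=O(\eta)$. A pair that is active at stage $k$ has $\|b\|\le2(1-c_1)^{k-1}\sqrt{L(\eta)}$. So a pair that becomes final at stage $k$ has norm at most $4\sqrt{L(\eta)}$, and has spread
$$O\bigl(k^2(1-c_1)^{k-1}\sqrt{L(\eta)}/\eta\bigr)=O\bigl(\sqrt{L(\eta)}/\eta\bigr).\qquad∎$$

### 5.2 Encoding at Many Scales

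For $R\ge1$ and $F:V\to\mathbb R$, define the local size of $F$ by
$$F^\sharp(x)=\max\bigl\{|F(y)|/R+|F(y)-F(y')|:\ y\in B(x,13R),\ y'\sim y\bigr\}.$$
The next lemma gives a substitute for a spline expansion on an arbitrary graph. It combines Vitali's covering argument with Lipschitz partitions of unity of the kind used in extension problems [17].

**Lemma 5.4.** *For every $R\ge1$ there are a finite set $I$, a map $\psi:V\to\mathbb R^I$ and a linear map $\alpha:\mathbb R^V\to\mathbb R^I$ such that:*

*(a) $F(x)=\langle\psi(x),\alpha(F)\rangle$ for all $F$ and $x$;*

*(b) $\|\psi(x)\|_1\le R$, and $\|\psi(x)-\psi(x')\|_1\le1$ for $x\sim x'$;*

*(c) $\|\alpha(F)\|=O(\|F^\sharp\|)$ whenever $\min F\le0\le\max F$.*

*Proof.* It suffices to prove (b) up to a constant factor, since we can then rescale $\psi$ and $\alpha$.

*Construction.* Let $r_0=1$, $r_1=2^{40}$, and $r_{j+1}=r_j^{1.1}\ge16r_j$ for $j\ge1$. Let $J$ be the largest index with $r_J\le\min(R,m)$.

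For $1\le j\le J$, put $k_j=10\cdot2^j$ and $v_j(y)=|B(y,4r_j)|$. Connectivity gives $v_j(y)\ge r_j$. Go through the vertices in nonincreasing order of $v_j$, and keep $y$ if $B(y,4r_j)$ is disjoint from the balls already kept. Let $S_j$ be the set of kept vertices. Every $y$ then has a center $c_j(y)\in S_j$ with
$$d(y,c_j(y))\le8r_j\qquad\text{and}\qquad v_j(c_j(y))\ge v_j(y).$$

Let $K_j$ be the following stochastic matrix. From $x$, choose $y$ with probability proportional to $(r_j-d(x,y))_+^{k_j}$, and move to $c_j(y)$. This moves a distance of at most $9r_j$.

Put $S_0=V$, $K_{J+1}=0$ and $K_{\le j}=K_1\cdots K_j$, where $K_{\le0}$ is the identity. For $0\le j\le J$ and $c\in S_j$, define
$$\psi_{j,c}(x)=\omega_{j,c}\,K_{\le j}(x,c),\qquad\alpha_{j,c}(F)=\frac{(F-K_{j+1}F)(c)}{\omega_{j,c}},$$
where $\omega_{0,c}=1$ and $\omega_{j,c}=r_j^{0.8}\,v_j(c)^{-0.1}$ for $j\ge1$. Part (a) is the telescoping identity $F=\sum_{j=0}^JK_{\le j}(F-K_{j+1}F)$.

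*Proof of (c).* For $c\in S_j$ and $x\in B(c,4r_j)$, we claim that
$$|(F-K_{j+1}F)(c)|\le9r_{j+1}\,F^\sharp(x).$$
If $j<J$, sum the differences of $F$ along paths from $c$ of length at most $9r_{j+1}\le9R$. If $j=J$ and $R\le m$, use $|F(c)|\le RF^\sharp(x)$ and $R<r_{J+1}$. If $j=J$ and $m<R$, then $B(x,13R)=V$, so $|F(c)|\le\max F-\min F\le mF^\sharp(x)$, and $m<r_{J+1}$.

Level $0$ therefore contributes $O(\|F^\sharp\|^2)$ to $\|\alpha(F)\|^2$. For $j\ge1$, square the claim and average it over each of the disjoint balls $B(c,4r_j)$. This gives
$$\sum_{c\in S_j}\alpha_{j,c}(F)^2\le81\,r_j^{0.6}\sum_{c\in S_j}v_j(c)^{-0.8}\sum_{x\in B(c,4r_j)}F^\sharp(x)^2\le81\,r_j^{-0.2}\,\|F^\sharp\|^2.$$
Summing over $j$ proves (c).

*Proof of (b).* First, $\|\psi(x)\|_1\le\sum_{j\le J}r_j^{0.8}=O(R)$.

Now fix $x\sim x'$ and $1\le j\le J$. Put $n=|B(x,2r_j)|$, and for $1\le i\le j$ put
$$t_i=1+10(r_1+\dots+r_{i-1})\le r_i.$$
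We claim that, for $i\le j$ and adjacent $y,y'\in B(x,t_i)$,
$$\|K_i(y,\cdot)-K_i(y',\cdot)\|_1\le4k_i\,n^{1/k_i}/r_i.\tag{4}$$

Write $k=k_i$, $p=(r_i-d(y,\cdot))_+$, $p'=(r_i-d(y',\cdot))_+$ and $M=\max(p,p')$. Then $|p-p'|\le1$, the function $M$ is supported in $B(x,2r_j)$, and $\sum M^k\ge r_i^k$. With $Z=\sum p^k$ and $Z'=\sum p'^k$, Hölder's inequality gives
$$\sum|p^k-p'^k|\le k\sum M^{k-1}\le k\,n^{1/k}\Bigl(\sum M^k\Bigr)^{1-1/k}\le\frac{k\,n^{1/k}(Z+Z')}{r_i}.$$
Also $\|p^k/Z-p'^k/Z'\|_1\le2\|p^k-p'^k\|_1/\max(Z,Z')$. Applying $c_i$ cannot increase this distance, which proves (4).

Take any function $h_{j+1}$ with $|h_{j+1}|\le1$, and set $h_i=K_ih_{i+1}$ for $i=j,\dots,1$. Let $\Lambda_i$ be the largest difference of $h_i$ along an edge inside $B(x,t_i)$. By (4), $\Lambda_j\le4k_jn^{1/k_j}/r_j$.

For $i<j$, both distributions in (4) are supported in $B(y,10r_i)\subseteq B(x,t_{i+1})$. On this ball, $|h_{i+1}-h_{i+1}(y)|\le10r_i\Lambda_{i+1}$. Hence $\Lambda_i\le40k_in^{1/k_i}\Lambda_{i+1}$.

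We have $\sum_i1/k_i\le0.1$. Since $r_j$ grows doubly exponentially, we also have $\prod_{i\le j}40k_i=2^{O(j^2)}=O(r_j^{0.1})$. Maximizing over $h_{j+1}$ gives
$$\|K_{\le j}(x,\cdot)-K_{\le j}(x',\cdot)\|_1=O(n^{0.1}r_j^{-0.9}).$$

Every $c$ in the support of either distribution equals $c_j(y)$ for some $y$ within distance $t_j+r_j\le2r_j$ of $x$. Then $B(y,4r_j)\supseteq B(x,2r_j)$, so $v_j(c)\ge n$ and $\omega_{j,c}\le r_j^{0.8}n^{-0.1}$. Level $j$ therefore contributes $O(r_j^{-0.1})$ to $\|\psi(x)-\psi(x')\|_1$. Level $0$ contributes $2$, and the total is $O(1)$. ∎

### 5.3 Proof of Theorem 5.1

Take $(w_o,b_o)$ from Lemma 5.3, and write $L=L(\eta)$. Let $\bar f_o$ be the mean of $f$ under $b_o^2/\|b_o\|^2$, and put $F_o=b_o\,(f-\bar f_o)$. The mean minimizes $\|b_o(f-s)\|$ over $s$, so
$$\|F_o\|=O(\sqrt L\,\mathrm{Lip}(f)/\eta).$$

We first write $F_o(x)=\langle\varphi(x),a_o(f)\rangle$ with the required bounds.

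If $\eta\ge1$, let $\varphi(x)$ be half the indicator vector of $x$, and let $a_o(f)=2F_o$.

If $\eta<1$, apply Lemma 5.4 with $R=1/\eta$. Let $\varphi=\eta\psi/2$ and $a_o(f)=2\alpha(F_o)/\eta$. Within distance $14R$ of $x$, the function $b_o$ is $O(b_o(x))$ and changes by $O(\eta\,b_o(x))$ along each edge. On the same ball, $f$ differs from $f(x)$ by at most $14R\,\mathrm{Lip}(f)$. Hence
$$F_o^\sharp(x)=O\bigl(\eta\,|F_o(x)|+b_o(x)\,\mathrm{Lip}(f)\bigr),$$
and so $\|F_o^\sharp\|=O(\sqrt L\,\mathrm{Lip}(f))$. Since $\min F_o\le0\le\max F_o$, Lemma 5.4(c) gives $\|a_o(f)\|=O(\sqrt L\,\mathrm{Lip}(f)/\eta)$.

Now let the mechanism output a pair $(o,o')$ with probability $w_o(x)\cdot w_{o'}(x)b_{o'}(x)$. This mechanism is $O(\eta)$-DP. To the pair we attach the average $f\mapsto\bar f_{o'}$ and the map $a_o$. The right side of (3) is then
$$\sum_{o'}w_{o'}(x)b_{o'}(x)\bar f_{o'}+\sum_ow_o(x)b_o(x)\bigl(f(x)-\bar f_o\bigr)=f(x).\qquad∎$$

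## 6 Characterization of Universal Mechanisms

Differential privacy bounds ratios, whereas Theorem 5.1 concerns differences. The next lemma passes from one to the other.

**Lemma 6.1.** *Suppose $\varepsilon\sqrt{L(\eta)}\le c_0\bar\eta$, where $c_0$ is a sufficiently small absolute constant. Let $(p_v)_{v\in V}$ be the exponential mechanism with rate $2\eta$. There are linear maps $f\mapsto f^v$ on $\mathbb R^V$ that fix constants and satisfy $f=\sum_vp_vf^v$. Moreover, for every $\varepsilon$-smooth $f$,*
$$f^v\ge f(v)/2\qquad\text{and}\qquad\mathrm{Lip}(f^v)=O(\varepsilon f(v)).$$

*Proof.* Write $L=L(\eta)$, $\lambda=1+\ln2L$ and $\Lambda=\lambda/\bar\eta\ge1$. Then
$$\xi:=\varepsilon\Lambda\lambda\le c_0\lambda^2/\sqrt L=O(c_0),$$
so we may assume that $\xi$ is below any given absolute constant.

Lemma 2.3(a) gives $\sum_vp_v(x)e^{\eta d(x,v)}\le2L$. By Jensen's inequality, $\sum_vp_v(x)e^{d(x,v)/\Lambda}\le(2L)^{1/\lambda}\le e$. Since $\varepsilon\Lambda\le1/2$, it follows that
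$$\sum_vp_v(x)\,(1+d(x,v))^j\,e^{\varepsilon d(x,v)}=O(\Lambda^j)\qquad(j=1,2).\tag{5}$$

Define
$$\chi_v=e^{-2\varepsilon d(\cdot,v)},\qquad\kappa=\sum_vp_v\chi_v,\qquad g_v=(1-\chi_v)(f-f(v)),\qquad h=\frac1\kappa\sum_vp_vg_v,$$
and let
$$f^v=f-g_v+\chi_vh=(1-\chi_v)f(v)+\chi_v\,(f+h).$$
These maps are linear and fix constants. The first expression shows that $\sum_vp_vf^v=f$. By (5), $1/2\le\kappa\le1$. Since $\kappa$ is $O(\eta)$-smooth, $\mathrm{Lip}(1/\kappa)=O(\bar\eta)$.

Let $f$ be $\varepsilon$-smooth, let $x\sim y$, and write $d=d(x,v)$. Then $|f(x)-f(v)|\le\varepsilon d\,e^{\varepsilon d}f(x)$ and $1-\chi_v(x)\le2\varepsilon d$. Consequently
$$|g_v(x)|\le2\varepsilon^2d^2e^{\varepsilon d}f(x),\qquad|g_v(x)-g_v(y)|=O\bigl(\varepsilon^2(1+d)e^{\varepsilon d}f(x)\bigr).$$
We also have $|p_v(x)-p_v(y)|=O(\bar\eta)\,(p_v(x)+p_v(y))$. Summing over $v$, and using (5) at both $x$ and $y$, gives
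$$|h(x)|=O(\varepsilon^2\Lambda^2)f(x),\qquad|h(x)-h(y)|=O(\bar\eta\varepsilon^2\Lambda^2+\varepsilon^2\Lambda)f(x)=O(\xi\varepsilon)f(x).$$
For small $c_0$ we thus have $|h|\le f/4$ and $|h(x)-h(y)|\le\varepsilon f(x)$.

With $s=e^{-\varepsilon d}\in(0,1]$, the second expression for $f^v$ gives
$$f^v(x)\ge\bigl(1-s^2+\tfrac34s^3\bigr)f(v)\ge f(v)/2.$$
It also gives $|f^v(x)-f^v(y)|=O(\varepsilon)\,\chi_v(x)\,(f(v)+f(x))$. This is $O(\varepsilon f(v))$, because $\chi_v(x)f(x)\le f(v)$. ∎

**Proposition 6.2.** *There is an absolute constant $c_0\in(0,1)$ such that $\varepsilon\sqrt{L(\eta)}\le c_0\bar\eta$ implies $\mathrm{Univ}(G,\varepsilon)=O(\eta)$.*

*Proof.* Apply the decomposition of Theorem 5.1 to each $f^v$ from Lemma 6.1. The result is a decomposition of cost $O(\eta)$. It has outputs $(v,o)$, probabilities $p_vw_o$, and linear maps $f\mapsto\ell_o(f^v)$ and $f\mapsto a_o(f^v)$.

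Let $f$ be $\varepsilon$-smooth. Since $\ell_o$ is an average, $\ell_o(f^v)\ge f(v)/2$. On the other hand,
$$\|a_o(f^v)\|=O\bigl(\varepsilon\sqrt{L(\eta)}/\bar\eta\bigr)f(v)=O(c_0)f(v).$$
So Corollary 4.6 applies when $c_0$ is small enough. ∎

When a list of size one is available, a linear simulator suffices.

**Proposition 6.3.** *If $\eta\ge\varepsilon$ and $L(\eta)=1$, then $\mathrm{Univ}(G,\varepsilon)\le4\eta+2\ln4$.*

*Proof.* Let $W(x,v)$ be the stochastic matrix of the exponential mechanism with rate $2\eta+\ln4$, and let $H=\mathrm{Id}-W$. Lemma 2.3(a) gives $\sum_{v\ne x}e^{-\eta d(x,v)}\le1$. Therefore $\sum_{v\ne x}W(x,v)e^{\varepsilon d(x,v)}\le1/4$, and so $\sum_v|H(x,v)|e^{\varepsilon d(x,v)}\le1/2$.

It follows that $W^{-1}=\sum_{n\ge0}H^n$. For $\varepsilon$-smooth $f$, induction gives $|H^nf|\le2^{-n}f$ pointwise, and hence $W^{-1}f\ge0$. Also $W^{-1}1=1$. Thus $T_v=\sum_yW^{-1}(v,y)P_y$ is a behavior, and $\sum_vW(x,v)T_v=P_x$. ∎

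**Theorem 6.4 (Theorem 1.5 restated).** *For every $G$ and every $\varepsilon>0$,*
$$\eta^*(G,\varepsilon)/10\le\mathrm{Bit}(G,\varepsilon)\le\mathrm{Univ}(G,\varepsilon)=O(\eta^*(G,\varepsilon)).$$

*Proof.* The first inequality is Proposition 3.1. The second holds because the one-bit mechanism is $\varepsilon$-DP.

For the last bound, let $\eta\ge\varepsilon\sqrt{L(\eta)}$. We show that $\mathrm{Univ}(G,\varepsilon)=O(\eta)$. If $\eta\le c_0$, apply Proposition 6.2 with $\eta/c_0$ in place of $\eta$.

Otherwise put $K=\lceil4\eta^2/c_0^2\rceil$ and $\eta'=2\eta+\ln2K$. Then $\max(1,\varepsilon)\le\eta'=O(\eta)$. Lemma 2.3(b) gives $L(\eta')\le\lceil c_0^2/(2\varepsilon^2)\rceil$. So either $L(\eta')=1$, and Proposition 6.3 applies to $\eta'$, or $L(\eta')\le c_0^2/\varepsilon^2$, and Proposition 6.2 applies to $\eta'$. ∎

## 7 Examples and the Limits of Linear Simulation

*Proof of Corollary 1.6.* Call $\eta$ *feasible* if $\eta\ge\varepsilon\sqrt{L(\eta)}$. Every feasible $\eta$ is at least $\varepsilon$, and every number above a feasible one is feasible.

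(1) Since $L\le m$, the value $\varepsilon\sqrt m$ is feasible. For $\eta\le1/\mathrm{diam}(G)$, Lemma 2.3(a) gives $L(\eta)\ge m/(2e)$, which proves the lower bound.

(2) Lemma 2.3(a) gives $L(\eta)\ge me^{-\eta}/2$. So a feasible $\eta$ satisfies $e^\eta-1\ge\eta e^{\eta/2}\ge\varepsilon\sqrt{m/2}$.

For the upper bound, by (1) we may assume $\varepsilon\sqrt m>1$. Split $V$ into $K=\lceil\varepsilon^2m\rceil$ classes of size at most $\lceil m/K\rceil$, and report the class of $x$ by $K$-ary randomized response. This shows that $L(\ln K)\le1+\varepsilon^{-2}$. Hence $1+\varepsilon+\ln K$ is feasible.

(3) Lemma 2.3(a) gives $L(\eta)\ge\Delta e^{-\eta}/2$, and the lower bound follows as in (2). The exponential mechanism with rate $\ln2\Delta$ has normalizing sum at most $2$, so it outputs $x$ with probability at least $1/2$. Hence $\max(\varepsilon,2\ln2\Delta)$ is feasible.

(4) Let $\eta_0=\varepsilon^{2/(k+2)}$, so that $\varepsilon\eta_0^{-k/2}=\eta_0$. For $\eta=\eta_0/10\ge1/n$, Lemma 2.3(a) at the origin gives $L(\eta)\ge\frac12(e\eta)^{-k}\ge\eta_0^{-k}$. So this $\eta$ is infeasible.

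For $\eta=23\eta_0\le1$, add independent noise $Y_i$ to each count, with $\Pr[Y_i=j]\propto e^{-\eta|j|}$. List the datasets within $\ell_1$ distance $2k/\eta$ of the result. Since $\mathbb E|Y_i|=1/\sinh\eta\le1/\eta$, the list contains $x$ with probability at least $1/2$. Its size is at most
$$e^{2k}\Bigl(\sum_{j\in\mathbb Z}e^{-\eta|j|}\Bigr)^k\le(3e^2/\eta)^k\le\eta_0^{-k}.$$
So this $\eta$ is feasible. ∎

*Proof of Proposition 1.7.* Linearity means that $T_o=\sum_y\alpha_o(y)P_y$, for vectors $\alpha_o$ that do not depend on $\mathcal M$. The empty transcript gives $\langle\alpha_o,1\rangle=1$.

If $f$ is $\varepsilon$-smooth, then so is $1-\delta f$ for small $\delta>0$. Thus $\delta f$ occurs as a transcript probability of an $\varepsilon$-DP mechanism. It follows that $\langle\alpha_o,f\rangle\ge0$ and $f=\sum_ow_o\langle\alpha_o,f\rangle$. The $\varepsilon$-smooth functions span $\mathbb R^V$, so this identity holds for all $f$. Taking traces gives
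$$m=\sum_o\langle\alpha_o,w_o\rangle.$$

Let $\mu_o=\min_xw_o(x)$ and $s=(e^{\varepsilon+\eta}-1)/(e^\varepsilon-1)$. Since $\mu_o\le w_o\le e^\eta\mu_o$ and $s-1=e^\varepsilon(s-e^\eta)$, the function $s\mu_o-w_o$ is $\varepsilon$-smooth. Hence $\langle\alpha_o,w_o\rangle\le s\mu_o$. Summing over $o$ and using $\sum_o\mu_o\le1$ gives $m\le s$. ∎
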